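# GapGuard: Tight Trusted-Data Bounds for First-Order Training with an Anonymous Byzantine Majority

Claude

*Autonomous unpublished manuscript*

## Abstract

A server with a small trusted dataset can filter client updates even when most clients are malicious. However, each filtering decision affects the next global model, and so tells the attacker something about the trusted data. We determine how much trusted data a long training run needs when clients are anonymous, each update is one gradient at one model, and an $\alpha$ fraction of the updates for each model are honest.

Suppose that honest updates are exact and that per-sample gradients have covariance at most $\sigma^2I$. Our defense, *GapGuard*, supplies all $T$ gradients of any first-order method to accuracy $\varepsilon\le\sigma$ from $O(\sigma^2\log(T/\alpha)/(\alpha^2\varepsilon^2))$ trusted samples, in any dimension and without convexity.

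We prove a matching lower bound for $\alpha\le1/16$, $\varepsilon\le\sigma/160$ and sufficiently large $T\ge\alpha^{-40}$. There is a family of smooth nonconvex losses that a $T$-step method approximately minimizes from $\varepsilon$-accurate gradients. On this family, every protocol with at most $e^{\sqrt T/6}$ rounds needs $\Omega(\sigma^2\log T/(\alpha^2\varepsilon^2))$ trusted samples.

If honest updates have worst-case error $\rho$, the required sample size changes from logarithmic to polynomial in $T$ at accuracy $\varepsilon\asymp\rho/\alpha$. The lower bounds concern global minimization, not convex losses or stationary points.

## 1 Introduction

**Background and Motivation:** In asynchronous federated learning (FL), updates arrive with unpredictable delays, and an attacker may create fake clients until they outnumber the honest ones. AFLGuard, by Fang, Liu, Gong and Bentley [1], defends against this with a trusted dataset of $m$ examples. It accepts an update only if the update lies in a ball around the gradient computed on those examples. Its experiments suggest that about a hundred examples can protect thousands of iterations on a neural network.

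The theory in [1] does not explain this. It assumes strong convexity, and its error bound contains a term of order $\sqrt{d/m}$, where $d$ is the model dimension. The server would obtain that order by ignoring the clients.

For a single gradient, the dimension can be removed [4, 6]. The obstacle is reuse. Later models and later malicious updates depend on earlier decisions, and therefore on the trusted data. Fresh samples for each step cost a factor $T$, and general tools for adaptive data analysis cost about $\sqrt T$ [9, 10]. If clients had persistent identities and exact gradients, the server could train one model per client and validate once. Fake clients can change their names at every step.

We therefore ask how many trusted samples are needed to run $T$ steps of training against an anonymous Byzantine majority.

**Our Work:** The answer, for exact honest updates and in the range stated in the abstract, is
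$$m=\Theta\!\left(\frac{\sigma^2\log T}{\alpha^2\varepsilon^2}\right).$$
This is $1/\alpha^2$ times the cost of estimating $T$ scalar means chosen in advance. Our contributions are as follows.

- **A defense that does not wear out its data.** With high probability, the whole run of GapGuard coincides with a run that never reads the trusted dataset (Theorem 1). This gives dimension-free error bounds for nonconvex and strongly convex training (Corollary 1).
- **A matching lower bound for all protocols in this model.** The server may inspect its samples freely, use unlimited computation, keep many models and backtrack. The data distribution is fixed in advance, and only the malicious updates are adaptive (Theorem 2).
- **A threshold for inexact honest clients.** Under worst-case honest error $\rho$, logarithmically many samples suffice when $\varepsilon\ge C\rho/\alpha$. Polynomially many are necessary when $\varepsilon\le\rho/(90\alpha)$, given a buffer of at least $T^{1/40}$ updates.

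## 2 Preliminaries and Related Work

### 2.1 Background on Federated Learning

**Notations:** $\|\cdot\|$ is the Euclidean norm, $[n]=\{1,\dots,n\}$, and $\mathrm{TV}$ is total variation distance. The population loss is $F(\theta)=\mathbb E_z f(\theta,z)$ for $\theta\in\mathbb R^d$.

**First-Order Methods:** A *$T$-step first-order method* adaptively chooses at most $T$ models, receives a vector for each, and outputs a model. A run is *$\varepsilon$-accurate* if each vector is within $\varepsilon$ of the true gradient. Analyzing robust aggregation through such inexact gradients is standard; see [8].

**Asynchronous FL:** We use buffering, as in [3]. In a *round*, the server publishes a model and stores the first $w$ updates tagged with it. Stale updates are discarded. The server does not wait for any particular client, and no bound on delays is assumed.

### 2.2 Byzantine-robust FL

**Defenses with Trusted Data:** Zeno++, FLTrust [2] and AFLGuard [1] compare updates with a trusted gradient. Charikar, Steinhardt and Valiant [4] introduced semi-verified learning, in which untrusted data produce a short list and trusted data choose from it. LiD-FL [7] maintains a list of models.

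The closest work is Liu et al. [6]. They obtain one-step error of order $\sigma/\sqrt{\alpha m}$, plus a term for honest noise. They also state a $T$-step bound with the same dependence on $\alpha$, for strongly convex losses with light tails. Theorem 2 does not cover that class. It does show that, under bounded covariance alone, no anonymous aggregator can keep a $1/\sqrt\alpha$ dependence throughout an arbitrary training run.

**Reusing a Holdout:** A holdout can confirm correct guesses at little cost [9], and rounding can hide sampling noise [11]. Our coupling with a data-independent run is in this spirit. Here no guess is known to be correct, and the attacker decides where the rounding boundaries fall.

The lower bounds in [12] identify a server's samples and then neutralize them, using an analyst who also chooses the queries. We borrow that strategy. Our attacker, however, cannot choose the models, alter the loss or suppress the honest answer. Bounding total leakage by the entropy of a secret is also a known device [13].

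**Differences between GapGuard and AFLGuard:** AFLGuard's acceptance region is centered at the trusted gradient, so its boundary depends on the trusted data. GapGuard's regions are determined by the client updates, and the trusted data only indicate which region is correct. In exchange, GapGuard needs a buffer and a known lower bound on the honest fraction.

## 3 Problem Formulation

**Threat Model:** The attacker knows the protocol, the data distribution, every published model and every honest update. It has unlimited computation, sends arbitrary vectors and chooses the arrival order. It does not know the trusted samples or the server's coins. Updates carry no usable identity, and each refers to a single model.

**Defense Goals:** The server should produce an $\varepsilon$-accurate run of a given first-order method, using as few trusted samples as possible. For the lower bound we ask less: the server need only output a good final model.

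**Server's Capability and Knowledge:** The server holds $m$ i.i.d. samples $z_1,\dots,z_m$, independent of the clients' and the attacker's randomness. It has full access to the functions $f(\cdot,z_i)$. It knows the following parameters, which are formalized in Section 5:

- the honest fraction $\alpha$;
- the honest error $\rho$;
- the noise level $\sigma$ and distribution shift $\zeta$ of the trusted data.

A *protocol* is any randomized rule for choosing the model of each round and a final output.

## 4 GapGuard

**Intuitions:** Project the buffered updates onto a line. The honest updates make the line dense near the true value. The attacker can make other places dense too, but it has only $1/\alpha$ times as many updates to spend. Hence every unbroken dense interval is short.

The true value lies well inside one such interval. An accurate trusted estimate falls in the same interval, whatever its sampling error is. Reporting only the interval therefore reveals nothing about that error.

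**Acceptance Criteria:** Given a failure probability $\beta\in(0,1)$, set
$$\ell=\left\lceil 8\ln\frac{2T}{\alpha^2\beta}\right\rceil,\qquad r=\zeta+\sigma\sqrt{8\ell/m}.$$
For updates $g_1,\dots,g_w$ and a unit vector $u$, define the dense set
$$I_u=\bigl\{t\in\mathbb R:\ |\langle u,g_i\rangle-t|\le 2\rho+r\ \text{ for at least }\alpha w/2\text{ indices } i\bigr\}.$$
This is a finite union of closed intervals.

Split the trusted data into $\ell$ fixed groups of size $\lfloor m/\ell\rfloor$. Let $\hat t_u$ be a median of the group averages of $\langle u,\nabla f(\theta,z)\rangle$. The server accepts the connected component of $I_u$ that contains $\hat t_u$, and records its midpoint $t_u$. If $\hat t_u\notin I_u$, it sets $t_u=0$.

**Algorithm of GapGuard:** Each gradient request is served as follows.

> **Algorithm 1: GapGuard at model $\theta$.**
> 1. Publish $\theta$ and buffer $w$ updates.
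> 2. Compute at most $2/\alpha$ candidate gradients using Lemma 1.
> 3. For each pair of distinct candidates, let $u$ be a unit vector along their difference, and compute $t_u$.
> 4. Return a candidate $\hat g$ minimizing $\max_u|\langle u,\hat g\rangle-t_u|$, breaking ties in a fixed order. If there is only one candidate, return it.

## 5 Theoretical Security Analysis

**Assumption 1.** For every $\theta$, a trusted sample $z$ satisfies
$$\|\mathbb E\nabla f(\theta,z)-\nabla F(\theta)\|\le\zeta,\qquad \operatorname{Cov}(\nabla f(\theta,z))\preceq\sigma^2I.$$

**Assumption 2.** In every round, the buffer contains a set $\mathcal G$ of at least $\alpha w$ honest updates such that
$$\frac1{|\mathcal G|}\sum_{i\in\mathcal G}\langle u,g_i-\nabla F(\theta)\rangle^2\le\rho^2\quad\text{for every unit vector }u.$$

**Remark.** Both assumptions bound the noise in each direction, so total variances may be $d$ times larger. Exact honest updates have $\rho=0$. Suppose instead that honest updates are independent, unbiased and $\sigma_c$-sub-Gaussian, with delays independent of their values. Standard covariance concentration then gives $\rho=O(\sigma_c)$ with high probability once $\alpha w\gtrsim d+\log T$.

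The following lemma is a version of the SIFT filter of Diakonikolas et al. [5]. We prove it in Appendix A.1 for completeness.

**Lemma 1.** *Under Assumption 2, one can compute from the buffer, in polynomially many arithmetic operations and eigendecompositions, at most $2/\alpha$ vectors, one of which is within $19\rho/\alpha$ of $\nabla F(\theta)$.*

**Theorem 1.** *Suppose Assumptions 1 and 2 hold and $m\ge\ell$. Run any $T$-step first-order method with GapGuard, against any attacker. With probability at least $1-\beta$, the run is $\varepsilon$-accurate for*
$$\varepsilon=\frac{65\rho+4\zeta+12\sigma\sqrt{\ell/m}}{\alpha},$$
*and it coincides with a run that is independent of the trusted dataset.*

**Corollary 1.** *In Theorem 1, let $\nabla F$ be $L$-Lipschitz, let $\Delta=F(\theta^0)-\inf F$, and use the update $\theta^{t+1}=\theta^t-\hat g^t/L$. With probability at least $1-\beta$:*

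1. *If $T\ge2L\Delta/\varepsilon^2$, the iterate with the smallest $\|\hat g^t\|$ satisfies $\|\nabla F(\theta^t)\|\le4\varepsilon$.*
2. *If $F$ is $\mu$-strongly convex, then $F(\theta^T)-\min F\le(1-\mu/L)^T\Delta+\varepsilon^2/(2\mu)$.*

*Proof.* Both results are proved in Appendix A.2.

**Theorem 2.** *There are absolute constants $c_0,T_0>0$ with the following property. Let $T\ge T_0$, $\alpha\le1/16$ and $0<\varepsilon\le\sigma/160$. Consider either of two cases:*

- *(a) $\rho=0$ and $\kappa=\min\{1/(2\alpha),\,T^{1/40}\}$;*
- *(b) $\rho\ge90\alpha\varepsilon$ and $\kappa=T^{1/40}$.*

*Let $w\ge\kappa$. There are a loss in dimension $O(\kappa^4\log^2T)$ and a family of data distributions, each satisfying Assumption 1 with $\zeta=0$. Each population loss has a Lipschitz gradient and minimum $F^*<0$, and the following hold.*

1. *One deterministic $T$-step first-order method attains $F(\theta)\le0.99F^*$ in every $\varepsilon$-accurate run, on every member of the family.*
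2. *Consider any protocol with at most $e^{\sqrt T/6}$ rounds and*
$$m\le c_0\,\kappa^2\sigma^2\ln T/\varepsilon^2 .$$
*For some member of the family and some attacker respecting Assumption 2, it outputs a model with $F(\theta)<F^*/2$ with probability at most $0.1$.*

*Proof.* See Appendix A.3.

**Remark.** Fix $\beta=0.1$ and $\zeta=0$. Theorem 1 solves the family of Theorem 2 with $O(\sigma^2\log(T/\alpha)/(\alpha^2\varepsilon^2))$ samples whenever $\rho\le\alpha\varepsilon/130$. For $T\ge\alpha^{-40}$, case (a) matches this up to an absolute constant, including the logarithm.

Case (b) shows that the term $\rho/\alpha$ cannot be improved by more than a constant without $\Omega(T^{1/20}\sigma^2/\varepsilon^2)$ samples. That case uses the worst-case honest errors that Assumption 2 permits. In case (a), honest clients send the exact gradient.

## 6 Conclusion and Future Work

An honest minority lets a server reuse its trusted data at a cost that is logarithmic in the length of training and independent of the dimension. With anonymous single-gradient updates and long runs, the worst-case price is a factor $\Theta(1/\alpha^2)$ in sample size.

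Our attack is computationally unbounded, and our hard losses are specially constructed. We leave open whether the same price is necessary for finding stationary points, and how GapGuard performs empirically.

## A Appendix

### A.1 Proof of Lemma 1

Write $g^*=\nabla F(\theta)$ and $k=\lceil4/\alpha\rceil\le5/\alpha$. Start with weights $q_i=1$. Let $\bar g$ and $\Sigma$ be the weighted mean and covariance of the buffer. Let $(\lambda_j,u_j)$ be the eigenpairs of $\Sigma$ in decreasing order, with $\lambda_k=0$ if $d<k$.

While $\lambda_k>4\rho^2/\alpha$, compute
$$s_i=\sum_{j\le k}\langle u_j,g_i-\bar g\rangle^2/\lambda_j$$
and replace $q_i$ by $q_i(1-s_i/s_{\max})$, where the maximum is over indices of positive weight. Each pass sets a weight to zero, so there are at most $w$ passes.

Let $Q=\sum_iq_i$ and $Q_{\mathcal G}=\sum_{i\in\mathcal G}q_i$. We maintain the invariant $Q_{\mathcal G}/|\mathcal G|\ge\sqrt{Q/w}$. Since $Q_{\mathcal G}\le Q\le w$, it implies $Q_{\mathcal G}\ge\alpha Q$ and $Q_{\mathcal G}\ge\alpha|\mathcal G|$. The weighted honest mean $\bar g_{\mathcal G}$ and covariance $\Sigma_{\mathcal G}$ therefore satisfy
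$$(\bar g_{\mathcal G}-\bar g)(\bar g_{\mathcal G}-\bar g)^\top\preceq\Sigma/\alpha,\qquad \Sigma_{\mathcal G}\preceq(\rho^2/\alpha)I,\qquad\|\bar g_{\mathcal G}-g^*\|\le\rho/\sqrt\alpha. \tag{1}$$

The weighted average of all scores is $k$. By (1), that of the honest scores is at most $1/\alpha+k/4\le k/2$. So a pass multiplies $Q$ by $1-y$, where $y=k/s_{\max}$, and multiplies $Q_{\mathcal G}$ by at least $1-y/2\ge\sqrt{1-y}$. This preserves the invariant.

At termination, let $P$ project onto the top $\min\{k,d\}$ eigenvectors. By (1), $\|(I-P)(\bar g-g^*)\|\le3\rho/\alpha$. By Markov's inequality, at least half of the honest updates satisfy $\|P(g_i-g^*)\|\le h:=\rho\sqrt{2k}$.

Call $i$ *dense* if at least $\alpha w/2$ of the points $Pg_j$ lie within $2h$ of $Pg_i$. Choose a maximal set of dense indices whose projections are more than $4h$ apart. Their balls of radius $2h$ are disjoint, so there are at most $2/\alpha$ of them. Output $Pg_i+(I-P)\bar g$ for each.

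The honest updates identified above are dense, so some chosen $Pg_i$ is within $5h$ of $Pg^*$. The corresponding candidate has error at most $5h+3\rho/\alpha\le19\rho/\alpha$. ∎

### A.2 Proofs of Theorem 1 and Corollary 1

**Lemma 2.** *Let $t_u^*=\langle u,\nabla F(\theta)\rangle$. Then $[t_u^*-r,\,t_u^*+r]\subseteq I_u$, and every component of $I_u$ has length at most $4(2\rho+r)/\alpha$.*

*Proof.* By Assumption 2, at least $3\alpha w/4$ projections lie within $2\rho$ of $t_u^*$. This gives the first claim.

A longer component would contain $\lfloor2/\alpha\rfloor+1$ points at mutual distance greater than $2(2\rho+r)$. Their neighborhoods of radius $2\rho+r$ are disjoint, and each contains at least $\alpha w/2$ projections. The total would exceed $w$. ∎

*Proof of Theorem 1.* Define the *ideal run* by replacing every $\hat t_u$ with $t_u^*$, keeping the randomness of the method, the clients and the attacker unchanged. This run is independent of the trusted data.

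We first show that the ideal run is accurate, by the minimum-distance argument of [14]. Lemma 2 gives $|t_u-t_u^*|\le E:=2(2\rho+r)/\alpha$. Let $a$ be the good candidate from Lemma 1. Its score in Step 4 is at most $19\rho/\alpha+E$, and hence so is the score of $\hat g$. Using the direction along $\hat g-a$, we get $\|\hat g-a\|\le2(19\rho/\alpha+E)$. Thus
$$\|\hat g-\nabla F(\theta)\|\le57\rho/\alpha+2E=(65\rho+4r)/\alpha\le\varepsilon.$$

Now condition on the ideal run. It uses at most $2T/\alpha^2$ pairs $(\theta,u)$. For each pair, Chebyshev's inequality shows that a group average is within $r$ of $t_u^*$ with probability at least $3/4$. By Hoeffding's inequality, the median fails with probability at most $e^{-\ell/8}$. So with probability at least $1-\beta$, all these medians are within $r$.

On this event the real and ideal runs agree, by induction on the round. If they agree so far, they have the same model, buffer and directions. By Lemma 2, $\hat t_u$ and $t_u^*$ select the same component, so the outputs agree too. ∎

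*Proof of Corollary 1.* Smoothness gives
$$F(\theta^{t+1})\le F(\theta^t)-\frac{\|\nabla F(\theta^t)\|^2}{2L}+\frac{\varepsilon^2}{2L}.$$
Summing shows that some iterate has gradient norm at most $\sqrt2\varepsilon$. The selected iterate then has gradient norm at most $(\sqrt2+2)\varepsilon$. For the second claim, substitute $\|\nabla F\|^2\ge2\mu(F-\min F)$ and iterate. ∎

### A.3 Proof of Theorem 2

The loss is a sequence of combination locks. Each digit of a combination is split into two random shares in many independent ways, and a trusted sample sees one noisy share. The malicious updates make the buffer reveal exactly one share of each pair, namely the one the server more probably holds already. To open a lock, the server must use samples that the attacker has not located. Doing so helps to locate them.

#### Parameters

Let $K$ be the largest multiple of 8 with $K\le\kappa$, so that $K\ge\kappa/2$. Set
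$$n=\lfloor\sqrt T\rfloor,\quad B=\lfloor\sqrt T/2\rfloor,\quad M=\lfloor K^2\ln T/40\rfloor,\quad D=100M^2,$$
$$\gamma=10\varepsilon,\qquad p=256\gamma^2/\sigma^2\le1 .$$

Write $|y|$ for the cyclic distance from $0$ in $\mathbb Z_K$. Let $\omega=e^{2\pi\mathrm i/K}$ and $R=3K^2/4$. Define the symmetric probability distribution $\nu(y)=(K-|y|)/R$ on $\mathbb Z_K$. Fix a map $Q:\mathbb Z_R\to\mathbb Z_K$ that sends the uniform distribution to $\nu$.

The function $K/2-|y|$ is the autocorrelation of an interval of length $K/2$. Hence
$$\varphi:=\sum_y\nu(y)\omega^y=\frac1{R\sin^2(\pi/K)}>\frac18 .$$

#### The loss

Identify $\mathbb R^d$, $d=4D$, with $\mathbb C^{2D}$. Its *coordinates* $c$ come in *pairs* $(j,0),(j,1)$ for $j\in[D]$.

There is a finite set of *nodes* $v$, with fixed centers $\theta_v$ at mutual distance at least 2. A sample is a tuple of vectors $G=(G_v)_v$, and
$$f(\theta,G)=\sum_v\bigl(1-\|\theta-\theta_v\|^2\bigr)_+^2\,\langle G_v,\theta-\theta_v\rangle .$$
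For $\|y\|\le1$, the gradient at $\theta_v+y$ is $\Gamma(y)G_v$, where
$$\Gamma(y)=(1-\|y\|^2)^2I-4(1-\|y\|^2)yy^\top .$$
We have $\Gamma(0)=I$ and $\|\Gamma(y)\|\le1$, and $\Gamma(y)=0$ when $\|y\|=1$. The gradient vanishes outside these balls and is Lipschitz.

Each node is *active* or *inactive*. It has a scale $a_v\in\{1,2\}$ and a value $x_v\in\mathbb Z_K$, with $x_v=0$ if it is inactive. Independently for each node, draw uniform *shares* $\psi_{v,(j,0)}\in\mathbb Z_K$ and uniform *shifts* $\xi_{v,c}\in\mathbb Z_R$. Set
$$\psi_{v,(j,1)}=\psi_{v,(j,0)}+x_v .$$
These choices are part of the instance.

A sample is zero with probability $1-p$. Otherwise it is determined by a uniform *key* $(c,o)$, consisting of a coordinate $c$ and an offset $o\in\mathbb Z_R$:
$$G_v=\frac{a_v\gamma\sqrt{2D}}{p\varphi}\,\omega^{Y_v}\mathbf e_c,\qquad
Y_v=\begin{cases}\psi_{v,c}+Q(o+\xi_{v,c})&v\text{ active},\\ \psi_{v,c}+o\bmod K&v\text{ inactive}.\end{cases}$$
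Since $K$ divides $R$, inactive nodes have mean zero. An active node has mean
$$\mu_v=\frac{a_v\gamma}{\sqrt{2D}}\sum_c\omega^{\psi_{v,c}}\mathbf e_c,\qquad\|\mu_v\|=a_v\gamma. \tag{2}$$
The second moment of $G_v$ in any unit direction is at most $a_v^2\gamma^2/(p\varphi^2)\le\sigma^2$. So Assumption 1 holds.

The nodes form layers $b\in[n]$. Draw independent uniform *combinations* $\mathbf x_b\in\mathbb Z_K^B$ and *pointers* $\pi_2,\dots,\pi_{n+1}\in\{0,1\}^B$. Let $\pi_1=0$. Layer $b$ has two kinds of node.

- A *dial* $(b,\pi,i)$, with $\pi\in\{0,1\}^B$ and $i\in[B]$, is active iff $\pi=\pi_b$. Its value is then the $i$th entry of $\mathbf x_b$.
- A *lock* $(b,\mathbf y,i)$, with $\mathbf y\in\mathbb Z_K^B$ and $i\in[B]$, is active iff every entry of $\mathbf y$ is within $K/8$ of the corresponding entry of $\mathbf x_b$. Its value is then $K/2$ times the $i$th bit of $\pi_{b+1}$.

Locks of layer $n$ have scale 2, and all other nodes have scale 1. Therefore $F(\theta)<F^*/2$ only inside the ball of an active lock of layer $n$.

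#### Proof of part 1

Let $\Lambda(g)=\sum_jg_{(j,1)}\overline{g_{(j,0)}}$. At an active node of scale 1, $\Lambda(\mu_v)=\gamma^2\omega^{x_v}/2$. An error of norm $\varepsilon$ changes $\Lambda$ by at most $\gamma\varepsilon+\varepsilon^2/2=0.21\cdot\gamma^2/2$, and so changes its argument by less than $0.22$. Rounding the argument recovers $x_v$ to within $K/8$.

Knowing $\pi_b$, the method reads the $B$ active dials and obtains a valid $\mathbf y$. It then reads the locks $(b,\mathbf y,i)$ and recovers $\pi_{b+1}$ exactly.

In layer $n$, it queries one active lock $v$, receives $\hat g$, and outputs $\theta_v-\hat g/(\sqrt5\|\hat g\|)$. The radius $1/\sqrt5$ maximizes $t(1-t^2)^2$, and the angle between $\hat g$ and $\mu_v$ has sine at most $1/20$. So the output has $F\le0.99F^*$. At most $2nB\le T$ gradients are used.

#### Reductions for part 2

Choose $c_0$ so that $mp\le M/20$. Except with probability $1/20$, at most $M$ trusted samples are nonzero. The protocol can therefore be simulated from $M$ independent keys. These keys lie in distinct pairs except with probability $1/200$.

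At a cost of $0.055$ in success probability, we may thus give the server a uniform tuple $Z=((c_i,o_i))_{i\in[M]}$ of keys in distinct pairs. We also give it all their phases $Y=(Y_{v,i})$. Since these keys see only one share from each pair, the following holds.

> **(★)** Given $Z$, all combinations and pointers, and the shares and shifts of any set of nodes determined by the combinations and pointers, the phases at the remaining nodes are independent and uniform.

For a model $\theta_v+y$, the buffer will be $\Gamma(y)$ applied to a buffer for node $v$. For a model outside all the balls, it will be zero. We may therefore assume that the server queries nodes. Counting its output as a last query, it makes at most $N\le e^{\sqrt T/6}+1$ queries.

#### The attack

Phase 1 begins with the run. Phase $b$ ends, and phase $b+1$ begins, at the first query during phase $b$ to an active lock of layer $b$.

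We analyze a *modified game* in which, during phase $b$, all nodes of later layers are answered with zeros. The real attacker follows the same strategy, but answers truthfully if this would misrepresent an active node.

The two games differ only if an active node of some layer $b$ is queried before phase $b$. Up to that phase, the modified game does not use the locks of layer $b-1$ or any later node, except through $Y$. By (★), it is independent of $(\pi_b,\mathbf x_b)$. A queried dial is then active with probability $2^{-B}$, and a queried lock with probability at most $(3/8)^B$. So the games differ with probability at most
$$nN2^{-B}. \tag{3}$$
All probabilities below refer to the modified game.

Let $H_b$ consist of the instance randomness of layers before $b$, the pointer $\pi_b$, and the queries made before phase $b$. In each pair, the attacker selects as *anchor* the coordinate that is more likely to occur in $Z$ given $H_b$, breaking ties in a fixed way. The two coordinates never both occur, so
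$$\Pr(c\text{ occurs in }Z\mid H_b)\le1/2\quad\text{for every non-anchor }c. \tag{4}$$

At an active dial $v$ of layer $b$, define a candidate for each $x'\in\mathbb Z_K$. Keep the anchor shares, choose the other shares so that the node's value is $x'$, and apply formula (2). The buffer lists these $K$ candidates in order of $x'$, each $\lfloor w/K\rfloor$ times, and is padded with zeros. This buffer is a function of the anchors and their shares alone. At inactive nodes and active locks, all updates are the true gradient.

To check Assumption 2, label as honest the candidates with $|x'-x_v|<2\alpha K$. There are at least $2\alpha K$ of them, each repeated at least $w/(2K)$ times. In case (a), $2\alpha K\le1$, so only the true gradient is labeled honest. In case (b), each honest vector has error at most
$$\frac{\gamma}{\sqrt2}\cdot2\pi\cdot2\alpha<90\alpha\varepsilon\le\rho.$$

#### A phase that reveals little

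Let $\Phi_b$ consist of $\mathbf x_b$ and the shares and shifts at the $B$ active dials of layer $b$. Let $W_b$ be the query sequence of phase $b$, including the query that ends it. It is empty if the phase never begins.

The history $H_{b+1}$ determines $(H_b,\Phi_b,W_b)$. By the chain rule for mutual information,
$$\sum_{b\le n}I(Z;\Phi_b,W_b\mid H_b)\le M\ln(2DR).$$
Fix a layer $b$ whose term is at most $\eta:=M\ln(2DR)/n$, and drop the subscript $b$.

Call a key *free* if its coordinate is not an anchor in this layer. Write $e_{v,i}=Q(o_i+\xi_{v,c_i})$ for the noise of key $i$ at active dial $v$. Let $\Psi$ be the anchor shares at the active dials, and put
$$\mathcal F=(H,Z,\mathbf x,\Psi,W).$$

**Lemma 3.** *The conditional law of the free keys' noises given $\mathcal F$ has expected total variation distance at most $\delta:=5M\sqrt\eta$ from a product of copies of $\nu$.*

*Proof.* Let $P_{H,Z}$ and $P_H$ be the conditional laws of $(\Phi,W)$. Put $t=\mathrm{TV}(P_{H,Z},P_H)$ and $\bar t=\mathbb E[t\mid H]$. Pinsker's inequality gives $\mathbb Et\le\sqrt{\eta/2}$.

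Let $\mathcal R_c$ be the operator that resamples the shifts of coordinate $c$ uniformly at all active dials. If $c$ does not occur in $Z'$, then $P_{H,Z'}$ is invariant under $\mathcal R_c$. Indeed, neither the server nor the attacker uses those shifts before the phase ends.

For a non-anchor $c$, (4) yields such a $Z'$ with $\mathrm{TV}(P_{H,Z'},P_H)\le2\bar t$. Resampling does not increase total variation, so $\mathrm{TV}(P_H,\mathcal R_cP_H)\le4\bar t$.

Let $\mathcal R$ resample all free coordinates of $Z$. The triangle inequality gives
$$\mathrm{TV}(P_{H,Z},\mathcal RP_{H,Z})\le2t+4M\bar t .$$
The expectation of the right side is at most $\delta$. Resampling leaves $\mathcal F$ unchanged, and makes the free noises i.i.d. with law $\nu$ and independent of $\mathcal F$. ∎

#### The server's information

Let $U$ consist of the server's coins, $Z$, $Y$, the instance randomness of earlier layers, and $\pi_b$. Then $H$ is a function of $U$.

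Let $V$ be the sequence of queries that the server would make from the start of the phase if every lock of this layer were answered with zeros. It is empty if the phase never begins. It is a function of $(U,\Psi)$.

Let $\tau$ be the first position in $V$ of a lock of this layer that is active for $\mathbf x$, with $\tau=\infty$ if there is none. Then $W$ is $V$ truncated at $\tau$. The server can succeed in the modified game only if $\tau<\infty$.

**Lemma 4.** *For each active dial $v$ and free key $i$, the pair $(U,\Psi)$ determines $\tilde x_{v,i}=x_v\pm e_{v,i}$, where the sign depends only on the key. Given $(U,\Psi)$, the values $x_v$ are independent, with probabilities proportional to $\prod_{i\text{ free}}\nu(\tilde x_{v,i}-x_v)$.*

*Proof.* By (★), $U$ depends on $\Phi$ only through the phases $Y_{v,i}=\psi_{v,c_i}+e_{v,i}$ at the active dials. The sampled shares are uniform and independent of the values and noises. So given $U$, the values remain independent and uniform, and the noises remain independent with law $\nu$.

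If a free key has $c_i=(j,1)$, then $Y_{v,i}-\psi_{v,(j,0)}=x_v+e_{v,i}$. If it has $c_i=(j,0)$, then $\psi_{v,(j,1)}-Y_{v,i}=x_v-e_{v,i}$. Every other anchor share either belongs to an unsampled pair or equals $Y_{v,i}-e_{v,i}$ for a key that is not free. These shares are independent of the values and the free noises. Bayes' rule and the symmetry of $\nu$ complete the proof. ∎

Consider the following *ideal chain* on $\mathbb Z_K$. From $x$, draw $M'\le M$ independent copies of $x$ with additive noise $\nu$. Then draw the next state from the posterior under the uniform prior.

**Lemma 5.** *After at least $J:=\lceil K^4T^{1/40}\rceil$ steps from any start, the ideal chain lies within $K/8$ of any given residue with probability at most $1/2$.*

*Proof.* Let $p_x$ be the law of the noisy copies. The transition matrix is
$$P(x,x')=\sum_{\tilde x}\frac{p_x(\tilde x)\,p_{x'}(\tilde x)}{\sum_yp_y(\tilde x)} .$$
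It is symmetric, positive semidefinite and translation invariant.

Adjacent values of $\nu$ differ by $1/R$, and all values are at least $K/(2R)$. Hence
$$\sum_y\sqrt{\nu(y)\nu(y+1)}\ge1-\frac1{4R}=1-\frac1{3K^2}.$$
By the Cauchy–Schwarz inequality,
$$P(x,x+1)\ge\frac1K\Bigl(\sum_{\tilde x}\sqrt{p_x(\tilde x)p_{x+1}(\tilde x)}\Bigr)^2\ge\frac{e^{-M/K^2}}K\ge\frac{T^{-1/40}}K .$$

The eigenvectors of $P$ are the characters of $\mathbb Z_K$. Since $1-\cos(2\pi/K)\ge8/K^2$, every nontrivial eigenvalue lies in $[0,\,1-16T^{-1/40}/K^3]$. The target set has at most $3K/8$ elements, so its probability is at most $3/8+Ke^{-16K}\le1/2$. ∎

#### Completing the proof

Let $\Omega=(U,\Phi)$, with its law in the modified game. We use two resampling moves.

- **Move A** redraws $\Omega$ conditionally on $\mathcal F$. It preserves $\mathbf x$, $W$ and $\tau$.
- **Move B** redraws $\Omega$ conditionally on $(U,\Psi)$. It preserves $V$.

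Both moves preserve $H$, $Z$ and the law of $\Omega$, and both are reversible. Starting from that law, form the sequence
$$\Omega_0\xrightarrow{A}\Omega_0'\xrightarrow{B}\Omega_1\xrightarrow{A}\Omega_1'\xrightarrow{B}\cdots\xrightarrow{B}\Omega_{2J}\xrightarrow{A}\Omega_{2J}' .$$
Its law is invariant under reversal. Let $\mathbf x^{(t)}$ be the combination shared by $\Omega_t$ and $\Omega_t'$.

By Lemmas 3 and 4, we can couple $(\mathbf x^{(t)})_{t\le2J}$ with $B$ ideal chains that are independent given $\Omega_0$. The coupling fails with probability at most $2J\delta$. Let $\mathcal E$ be the event that $V(\Omega_0)$ contains a lock that is active for some $\mathbf x^{(t)}$ with $t\ge J$. Lemma 5 and a union bound give
$$\Pr(\mathcal E)\le2J\delta+(J+1)N2^{-B}. \tag{5}$$

Suppose that $\tau(\Omega_0)<\infty$. Let $\tau^*$ be the minimum of $\tau$ over the whole sequence, attained at a state with combination $\mathbf x^{(t)}$. In every state, $V$ and $W$ agree on their first $\tau^*$ entries. Move A preserves $W$ and Move B preserves $V$, so these entries are the same in all states.

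In particular, both $V(\Omega_0)$ and $V(\Omega'_{2J})$ contain a lock that is active for $\mathbf x^{(t)}$. If $t\ge J$, then $\mathcal E$ occurs. Otherwise $\mathcal E$ occurs for the reversed sequence. Hence $\Pr(\tau<\infty)\le2\Pr(\mathcal E)$.

Combining this with (3) and (5), the original protocol succeeds with probability at most
$$0.055+4J\delta+(n+2J+2)N2^{-B}.$$
Since $K\le T^{1/40}$, we have $J=O(T^{1/8})$ and $\delta=O(T^{-7/40}\ln^2T)$. Thus $J\delta=O(T^{-1/20}\ln^2T)$. Also $N2^{-B}=O(e^{-\sqrt T/6})$.

The total is below $0.1$ once $T$ exceeds an absolute constant $T_0$. This probability is averaged over the random instance, so the bound holds for some fixed member of the family. ∎
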